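\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\sA}{\mathsf A}
\newcommand{\sfb}{\mathsf b}
\newcommand{\sE}{\mathsf E}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sK}{\mathsf K}
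\newcommand{\sP}{\mathsf P}
\newcommand{\sQ}{\mathsf Q}

\title{A Square-Root Stepsize Law for Best-Response Policy Optimization\\ in Linear-Quadratic Graphon Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plank and Zhang compute best responses in continuous-time linear-quadratic graphon mean field games by normalized gradient steps for a shared slope, followed by gradient steps for player-specific intercepts. For coefficients of unit size, their constants can deteriorate doubly and triply exponentially in the horizon $T$. We determine the true dependence on the horizon and the stepsize. Consider games of any state dimension, with at most $e^T$ controls, whose coefficients and initial slope are bounded by one and whose control weight is uniformly positive. For large $T$ and every stepsize $\eta\le 1/2$, the worst-case number of slope updates needed for accuracy $\varepsilon\le1$ is
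\[
\Theta\Big(\frac{T^2}{\sqrt\eta}+\frac{T+\log(1/\varepsilon)}{\eta}\Big).
\]
The first term comes from a game with one control and a time-dependent input matrix. On this game, any $\ell$ stepsizes in $[0,1/2]$ with $\ell(T+\sum_j\eta_j)\le cT^4$ leave the slope exponentially inaccurate and the intercept problem exponentially ill-conditioned. Both bounds are proved by rewriting the slope update as a recursion for the Hessian of the intercept problem.
\end{abstract}

\section{Introduction}

Policy gradient methods are a standard way to learn equilibria of games with many players, and they are best understood in linear-quadratic (LQ) models. Plank and Zhang \cite{PZ} gave a convergent method for finite-horizon, continuous-time LQ graphon mean field games (LQ-GMFGs). Each player uses an affine policy. The slope is shared by the population and is updated by a gradient step normalized by the state covariance. The intercepts are then updated by plain gradient descent. Both updates converge linearly on every horizon $T$.

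The constants in these guarantees deteriorate quickly. In a scalar game with $A=B=R=\bar Q=1$, $Q=0$ and zero initial slope, the a priori bound on the slope iterates in \cite{PZ} is $e^{2T}$. The admissible stepsize and the rate in \cite[Theorem 2.5]{PZ} are then doubly exponentially small in $T$. The convexity constant of the intercept problem in \cite[Proposition 2.6]{PZ} is triply exponentially small. These losses enter through Gronwall's inequality and a resolvent estimate, so they do not tell us how slow the algorithm really is.

\paragraph{Our work.}
We find the worst-case complexity of this best-response computation, up to constant factors, at every stepsize $\eta\le1/2$. The worst case is over games with unit-size coefficients and initial slope, a uniformly positive control weight, at most $e^T$ controls, and any state dimension (Definition \ref{def:class}).
\begin{itemize}
\item For each large $T$ we construct one game on which every schedule $\eta_0,\dots,\eta_{\ell-1}\in[0,1/2]$ must satisfy
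\[
\ell\,\Big(T+\sum_{j<\ell}\eta_j\Big)\ge cT^4
\]
to bring the slope error below $e^{cT}$ (Theorem \ref{thm:lower}). In particular, no stepsize rule with values in this range succeeds in $o(T^2)$ updates.
\item We prove a matching upper bound for constant stepsizes (Theorem \ref{thm:upper}). The complexity is $\Theta(T^2/\sqrt\eta+(T+\log(1/\varepsilon))/\eta)$ (Theorem \ref{thm:law}). Thus, at fixed accuracy, the total learning time $\eta\ell$ has order $T+T^2\sqrt\eta$. It reaches its small-stepsize order $T$ only when $\eta=O(T^{-2})$.
\item We settle the growth of the landscape constants of the intercept problem. Along the slope iterates its worst condition number is $e^{\Theta(T)}$. The worst-case number of slope updates needed to make it independent of $T$ is $\Theta(T^2/\sqrt\eta+T/\eta)$.
\end{itemize}

\paragraph{Our approaches.}
The slope and the intercept are analyzed separately in \cite{PZ}. We use the second problem to study the first. The causal part of the intercept Hessian is the normalized slope gradient composed with the closed-loop dynamics. Hence the slope update is a closed recursion for this Hessian (Lemma \ref{lem:recursion}).

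For a time-invariant system with one control and $R=1$, an update multiplies a transfer function by a factor with real part at least $1-\eta$. If this factor turns the phase by much more than $\sqrt\eta$, it also increases the modulus, and the modulus is bounded a priori. We build a system of size $e^{O(n)}$ whose optimal feedback has a phase of order $n^2$, and show that a large phase deficit forces a large cost ratio. We then reproduce its Hessian in a game with unit-size coefficients and horizon $O(n)$.

For the upper bound, we write an excess cost of the slope as a spectral function of the intercept Hessian. Large eigenvalues of the inverse Hessian decay geometrically, except for a second-order term. That term matters only through singular values of the causal part that exceed a multiple of $\eta^{-1/2}$. By Matsaev's theorem their total contribution is exponentially small in $\eta^{-1/2}$. This produces the same square root.

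\paragraph{Most related works.}
\textit{Policy gradient methods.}
The slope analysis in \cite{PZ} adapts that of Giegrich, Reisinger and Zhang \cite{GRZ}, and the same update is used for $N$-player games in \cite{PZ2}. We take from \cite{GRZ,PZ} the cost difference formula and the uniform bound on the iterates. For stationary LQ control, linear rates for natural gradient methods are proved in \cite{Fazel,Bu}, and the corresponding flows are studied in \cite{Bu,CJS}. The rates in \cite{Fazel,Bu} involve the state covariance under the optimal policy, which can be exponential in $T$ in our class. For tabular finite-horizon decision processes, Barua and Khodadadian \cite{BK} obtain matching iteration bounds for natural policy gradient with stepsize equal to the inverse horizon. That setting has bounded rewards and discrete time. We know of no published upper or lower bound with the dependence $T^2/\sqrt\eta$.

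\smallskip\noindent\textit{Factorization and operator theory.}
For $R=I_k$ and $\eta=1/2$, the slope update is Kleinman's policy iteration \cite{Kleinman}. Newton iterations for spectral and covariance factorization go back to Wilson \cite{Wilson} and Anderson \cite{Anderson}, and our Hessian recursion is a damped form of them. The fact that successive factors have a quotient with positive real part is due to Wilson, who used it to keep the factors minimum phase. We turn it into a limit on speed. We also use Kalman's return difference identity \cite{Kalman} and Matsaev's theorem \cite{GK}. The hard system is guided by Bode's gain--phase relation \cite{Bode}, and its poles are spaced geometrically as in Newman's approximation of $|x|$ \cite{Newman}.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\preccurlyeq$ for the Loewner order. For operators, $\|\cdot\|_\op$, $\|\cdot\|_\HS$ and $\|\cdot\|_{S_p}$ are the operator, Hilbert--Schmidt and Schatten norms. Matrix-valued functions act on $L^2$ by multiplication, and scalars stand for multiples of the identity. A \emph{Volterra operator} is a Hilbert--Schmidt operator whose kernel vanishes at $(t,t')$ for $t'>t$; its spectrum is $\{0\}$. The orthogonal projection of Hilbert--Schmidt operators onto Volterra operators is denoted by $\mathcal T$. Finally, $\log_+=\max(\log,0)$.

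\section{Problem formulation and main results}

This section recalls the best-response computation of \cite{PZ} and states the complexity bounds.

\subsection{Mathematical setup}

Given a graphon $W$ and a flow $\mu$ of population means, player $\alpha\in[0,1]$ faces the aggregate $Z^\alpha_t=\int_0^1W(\alpha,\beta)\mu^\beta_t\,d\beta$. The player controls a state in $\mathbb R^d$,
\[
dX_t=(AX_t+BU_t+\bar AZ^\alpha_t)\,dt+D\,dB^\alpha_t,
\]
where $B^\alpha$ is a Brownian motion and $U_t\in\mathbb R^k$. With $|x|_Q^2=x^\top Qx$, the cost is
\[
\mathbb E\Big[\int_0^T\big(|X_t-HZ^\alpha_t|_Q^2+|U_t|_R^2\big)\,dt+|X_T-\bar HZ^\alpha_T|^2_{\bar Q}\Big].
\]
All coefficients are continuous in time, $Q,\bar Q\succcurlyeq0$ and $R\succ0$. For an affine policy $U_t=K_tX_t+G^\alpha_t$, the cost splits as $J^\alpha_1(K)+J^\alpha_2(K,G^\alpha,Z^\alpha)$ \cite[Theorem 2.3]{PZ}. Here $J_2^\alpha$ is the cost of the mean state and mean control, and $J_1^\alpha$ is the contribution of the covariance.

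\paragraph{The slope update.}
For a bounded slope $K$, let $P^K$ solve
\[
\dot P+(A+BK)^\top P+P(A+BK)+Q+K^\top RK=0,\qquad P_T=\bar Q,
\]
and put $E_K\coloneqq B^\top P^K+RK$. The covariance-normalized gradient of $J_1^\alpha$ is $2E_K$. Hence the update \cite[(2.16)]{PZ} with stepsizes $\eta_\ell$ is
\begin{equation}\label{eq:update}
K^{(\ell+1)}=K^{(\ell)}-h_\ell E_{K^{(\ell)}},\qquad h_\ell\coloneqq2\eta_\ell .
\end{equation}
Its target is the best-response slope $K^*=-R^{-1}B^\top P^*$, where $P^*$ solves the Riccati equation. We have $P^{K^*}=P^*$ and $E_{K^*}=0$.

\paragraph{The intercept problem.}
For $g\in L^2([0,T],\mathbb R^k)$, let $x=\Gamma_Kg$ solve $\dot x=(A+BK)x+Bg$ with $x_0=0$. The map $G\mapsto J_2^\alpha(K,G,Z^\alpha)$ is quadratic with Hessian $2\cH_K$, where
\begin{equation}\label{eq:hessian}
\langle g,\cH_Kg\rangle=\int_0^T\big(|x|_Q^2+|Kx+g|_R^2\big)\,dt+|x_T|^2_{\bar Q},\qquad x=\Gamma_Kg .
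\end{equation}
Write $\cH_\ell=\cH_{K^{(\ell)}}$, and let $m_\ell$ and $L_\ell$ be the smallest and largest points of the spectrum of $2\cH_\ell$. These are the best constants in \cite[Propositions 2.6 and 2.7]{PZ} at the slope $K^{(\ell)}$. With the best constant stepsize, gradient descent on the intercept has contraction factor $(L_\ell-m_\ell)/(L_\ell+m_\ell)$.

Neither \eqref{eq:update} nor \eqref{eq:hessian} involves $\alpha$, $W$, $\bar A$, $D$, $H$ or $\bar H$. All results below hold for every choice of these.

\begin{definition}\label{def:class}
Fix $\lambda\in(0,1)$. For $T\ge1$, the class $\mathfrak G_T$ consists of all games on $[0,T]$, together with an initial slope, such that $d$ is arbitrary, $k\le e^T$, and at all times
\[
\|A\|_2,\ \|B\|_2,\ \|Q\|_2,\ \|\bar Q\|_2,\ \|K^{(0)}\|_2\le1,\qquad \lambda I_k\preccurlyeq R\preccurlyeq I_k .
\]
\end{definition}

We consider stepsizes in $[0,1/2]$. When the upper bound for $R$ is taken to be $1$, this range contains every stepsize allowed in \cite[Theorem 2.5]{PZ}.

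\subsection{A lower bound for all stepsize schedules}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,T_0>0$ such that for every $T\ge T_0$, some game in $\mathfrak G_T$ with
\[
k=1,\qquad A=\bar Q=I_d,\qquad Q=0,\qquad R=1,\qquad K^{(0)}=0
\]
has the following property. If $\ell\in\mathbb N_0$ and $\eta_0,\dots,\eta_{\ell-1}\in[0,1/2]$ satisfy
\begin{equation}\label{eq:budget}
\ell\,\Big(T+\sum_{j<\ell}\eta_j\Big)\le cT^4,
\end{equation}
then
\[
\|K^{(\ell)}-K^*\|_{L^2}\ge e^{cT},\qquad L_\ell/m_\ell\ge e^{cT},\qquad P^{K^{(\ell)}}_{1/2}\not\preccurlyeq e^{cT}P^*_{1/2}.
\]
\end{theorem}

The game is chosen before the stepsizes, so these may be adaptive and may use full knowledge of the model. The last two conclusions do not depend on the units of the state. The last one says that, from some state at time $1/2$, the noiseless cost-to-go exceeds the optimal one by a factor $e^{cT}$.

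\subsection{The matching upper bound}

\begin{theorem}\label{thm:upper}
There is $C>0$, depending only on $\lambda$, such that the following holds for all $T\ge1$, all games in $\mathfrak G_T$, all constant stepsizes $\eta\in(0,1/2]$ and all $\varepsilon\in(0,1]$.
\begin{enumerate}[(a)]
\item For every $\ell$, $e^{-CT}\le m_\ell\le L_\ell\le e^{CT}$.
\item If $\ell\ge C(T^2/\sqrt\eta+T/\eta)$, then $\lambda\le m_\ell\le L_\ell\le3$.
\item If $\ell\ge C\big(T^2/\sqrt\eta+(T+\log(1/\varepsilon))/\eta\big)$, then $\|K^{(\ell)}-K^*\|_{L^2}\le\varepsilon$.
\end{enumerate}
\end{theorem}

In the range of part (b), each intercept update with stepsize $1/3$ contracts the intercept error by a factor $1-\lambda/3$, whatever the horizon.

For a constant stepsize $\eta$, let $N_K(T,\eta,\varepsilon)$ be the supremum over $\mathfrak G_T$ of the first $\ell$ with $\|K^{(\ell)}-K^*\|_{L^2}\le\varepsilon$. Let $N_G(T,\eta)$ be the supremum of the first $\ell$ with $L_\ell/m_\ell\le3/\lambda$.

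\begin{theorem}\label{thm:law}
For all $T\ge T_0(\lambda)$, $\eta\in(0,1/2]$ and $\varepsilon\in(0,1]$,
\[
N_K(T,\eta,\varepsilon)=\Theta\Big(\frac{T^2}{\sqrt\eta}+\frac{T+\log(1/\varepsilon)}{\eta}\Big),\qquad
N_G(T,\eta)=\Theta\Big(\frac{T^2}{\sqrt\eta}+\frac T\eta\Big),
\]
with constants depending only on $\lambda$.
\end{theorem}

\begin{remark}[\textbf{Scope}]
These theorems concern the inner loop of \cite[Algorithm 1]{PZ}, whose convergence needs no smallness condition. We do not study the outer population update, and our hard games do not satisfy the contraction condition imposed on it in \cite{PZ}. In Theorem \ref{thm:lower}, $B$ depends on time, and we do not bound the finite dimension $d$ in terms of $T$. Proposition \ref{prop:stationary} gives an infinite-horizon version with constant coefficients and explicit dimension. We leave open the complexity in fixed dimension, the sharp dependence on $\lambda$, and stepsizes that exceed $1/2$ or vary with physical time.
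\end{remark}

\section{Complexity analysis}

Section \ref{sec:recursion} derives the Hessian recursion. Sections \ref{sec:lower} and \ref{sec:upper} prove the lower and upper bounds, and Section \ref{sec:law} combines them.

\subsection{The slope update as a recursion for the intercept Hessian}\label{sec:recursion}

Let $\dot x=Ax+Bu$ and $g=u-Kx$. The equation for $P^K$ gives
\begin{equation}\label{eq:square}
|x|_Q^2+|u|_R^2+\frac{d}{dt}\big(x^\top P^Kx\big)=|g|_R^2+2g^\top E_Kx .
\end{equation}
Let $\Phi_K(r,t)$ be the transition matrix of $A+BK$, and set
\[
V_K\coloneqq E_K\Gamma_K,\qquad \cS_{K,K'}\coloneqq\id+(K-K')\Gamma_K .
\]
The next lemma holds on any bounded time interval. Of the bounds in Definition \ref{def:class}, it uses only $R\preccurlyeq I_k$.

\begin{lemma}\label{lem:recursion}
Let $K$ and $K'$ be bounded slopes.
\begin{enumerate}[(a)]
\item $\cS_{K,K'}$ has inverse $\cS_{K',K}$. Moreover, $\Gamma_K=\Gamma_{K'}\cS_{K,K'}$ and $\cH_K=\cS_{K,K'}^*\cH_{K'}\cS_{K,K'}$.
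\item $\cH_K=R+V_K+V_K^*$. In particular, $\cH_{K^*}=R$.
\item $x^\top(P^K_t-P^*_t)x=\int_t^T|(K_r-K_r^*)\Phi_K(r,t)x|_R^2\,dr$.
\item If $K'=K-hE_K$ with $h\in[0,1]$, then $x^\top(P^K_t-P^{K'}_t)x\ge h\int_t^T|E_K(r)\Phi_{K'}(r,t)x|^2\,dr$, and
\begin{equation}\label{eq:recursion}
\cH_{K'}=(\id+hV_K^*)^{-1}\cH_K(\id+hV_K)^{-1},\qquad V_K=\mathcal T(\cH_K-R).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Controls $u$, with state started from zero, correspond bijectively to $g=u-Kx$, and also to $g'=u-K'x=\cS_{K,K'}g$. The state and the cost \eqref{eq:hessian} depend only on $u$. This gives (a). Integrating \eqref{eq:square} over $[0,T]$ gives (b). For (c), integrate \eqref{eq:square} over $[t,T]$ with reference slope $K^*$ and $u=Kx$.

For (d), integrate with reference slope $K$ and $u=K'x$. The right-hand side of \eqref{eq:square} is $-h(E_Kx)^\top(2-hR)E_Kx\le-h|E_Kx|^2$. Finally, $\cS_{K,K'}=\id+hV_K$ and $V_K$ is a Volterra operator, so (a) and (b) give \eqref{eq:recursion}.
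\end{proof}

\subsection{Analysis of the lower bound}\label{sec:lower}

Throughout this subsection, constants are absolute. We begin with an infinite-horizon problem with dynamics $\dot x=\sA x+\sfb u$, scalar control, and running cost $|x|_\sQ^2+u^2$. For a stabilizing row vector $\sK$, let $\sP^\sK$ be its cost matrix and $\sE_\sK=\sfb^\top\sP^\sK+\sK$. Identity \eqref{eq:square} holds with these constant matrices. We assume that, for some $\kappa\ge1$,
\begin{equation}\label{eq:stat}
\sA\text{ is Hurwitz},\qquad|\sfb|=1,\qquad\sQ\succcurlyeq I,\qquad\sP_0\preccurlyeq\kappa I,
\end{equation}
where $\sP_0$ is the cost matrix of $\sK_0=0$. The optimal gain $\sK^*=-\sfb^\top\sP^*$ then exists and is stabilizing.

For $h_\ell\in[0,1]$, define $\sK_{\ell+1}=(1-h_\ell)\sK_\ell-h_\ell\sfb^\top\sP_\ell$, where $\sP_\ell=\sP^{\sK_\ell}$. Along a trajectory of $\sK_{\ell+1}$, the right-hand side of \eqref{eq:square} with reference gain $\sK_\ell$ is nonpositive. So the total cost is at most $x_0^\top\sP_\ell x_0$. By induction, every $\sK_\ell$ is stabilizing, $\sP_\ell\preccurlyeq\sP_0$ and $|\sK_\ell|\le\kappa$.

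\subsubsection{The phase of the iterates}

Let $\mathcal R$ be the group of rational functions that equal $1$ at infinity and have no zero or pole in $\{\re s\ge0\}$. Each $w\in\mathcal R$ has a unique continuous logarithm on this half-plane that vanishes at infinity. This defines $\arg w$, which is additive. For stabilizing $\sK$, put
\[
\hat x(s)\coloneqq(s-\sA)^{-1}\sfb,\qquad
\theta_\sK(s)\coloneqq1-\sK\hat x(s)=\frac{\det(s-\sA-\sfb\sK)}{\det(s-\sA)}\in\mathcal R .
\]
Apply the Hermitian version of \eqref{eq:square} to $u=e^{st}$ and $x=e^{st}\hat x(s)$. For $\re s\ge0$ this gives
\begin{equation}\label{eq:freq}
\sJ_\sK(s)\coloneqq1+\hat x^*\sQ\hat x+2(\re s)\,\hat x^*\sP^\sK\hat x=|\theta_\sK|^2+2\re\big(\overline{\theta_\sK}\,\sE_\sK\hat x\big).
\end{equation}
We use the subscripts $\ell$ and $*$ for $\sK_\ell$ and $\sK^*$. Then $\sJ_*=|\theta_*|^2$, which is Kalman's identity. Taking $\sK=0$ in \eqref{eq:freq} gives $|\hat x|^2\le2\kappa|\hat x|$, so $|\hat x(s)|\le2\kappa$.

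\begin{lemma}\label{lem:speed}
For $\re s\ge0$, we have $|\arg\theta_\ell(s)|^2\le2\ell\big(\sum_{j<\ell}h_j+\log(1+2\kappa^2)\big)$.
\end{lemma}

\begin{proof}
Let $w_j=\theta_{j+1}/\theta_j=1+h_j\sE_{\sK_j}\hat x/\theta_j$. By \eqref{eq:freq},
\[
\re w_j=1-\frac{h_j}2+\frac{h_j\sJ_j}{2|\theta_j|^2}\ge1-\frac{h_j}2\ge e^{-h_j}.
\]
Hence $|\arg w_j|<\pi/2$. Since $-\log\cos y\ge y^2/2$, we get $\log|w_j|\ge-h_j+(\arg w_j)^2/2$. Sum over $j<\ell$, using $\theta_0=1$ and $|\theta_\ell|\le1+2\kappa^2$, and apply the Cauchy--Schwarz inequality.
\end{proof}

Fix a large integer $n$. Let $\Sigma=\{\sigma+\ii:e^{-2n}\le\sigma\le n\}$, and define the phase change along $\Sigma$ by
\[
\ph(w)\coloneqq\arg w(e^{-2n}+\ii)-\arg w(n+\ii),\qquad w\in\mathcal R .
\]
Suppose that $\log|w(z)/w(s)|\le b$ whenever $s\in\Sigma$ and $|z-s|\le(\re s)/2$. Carath\'eodory's inequality on this disc gives $|(\log w)'(s)|\le4b/\re s$. Integrating along $\Sigma$ yields
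\begin{equation}\label{eq:cara}
|\ph(w)|\le12bn .
\end{equation}
The next lemma converts a phase deficit into a cost ratio.

\begin{lemma}\label{lem:deficit}
Let $\sK$ be stabilizing and $\chi=\max_\Sigma\sJ_\sK/\sJ_*$. Then $|\ph(\theta_*/\theta_\sK)|\le6n\log(2\chi)$.
\end{lemma}

\begin{proof}
Put $\sA_\sK=\sA+\sfb\sK$ and $w=\theta_*/\theta_\sK$. Since $(z-\sA_\sK)\hat x(z)=\theta_\sK(z)\sfb$, we have $w(z)=1+(\sK-\sK^*)(z-\sA_\sK)^{-1}\sfb$. Fix $s=\sigma+\ii\in\Sigma$, and let $y(t)=(\sK-\sK^*)e^{\sA_\sK t}\hat x(s)$. The resolvent identity gives
\[
\frac{w(z)}{w(s)}-1=\frac{s-z}{\theta_*(s)}\int_0^\infty e^{-zt}y(t)\,dt .
\]
As in Lemma \ref{lem:recursion}(c),
\[
\|y\|_{L^2}^2=\hat x(s)^*(\sP^\sK-\sP^*)\hat x(s)=\frac{\sJ_\sK(s)-\sJ_*(s)}{2\sigma}.
\]
If $|z-s|\le\sigma/2$, the integral has squared modulus at most $\|y\|^2_{L^2}/\sigma$. Since $|\theta_*(s)|^2=\sJ_*(s)$, it follows that $|w(z)/w(s)-1|^2\le(\chi-1)/8$. Thus $|w(z)/w(s)|^2\le2\chi$, and \eqref{eq:cara} applies with $b=\frac12\log(2\chi)$.
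\end{proof}

\subsubsection{A system whose optimal gain has a large phase}

For $j=1,\dots,n^2$, let
\[
a_j=\tfrac14e^{-j/n},\qquad q_j^\pm(s)=s^2+a_js+1\pm a_j,\qquad\psi_j=q_j^-/q_j^+\in\mathcal R,\qquad\psi=\prod_j\psi_j .
\]
Consider the cascade of oscillators
\begin{equation}\label{eq:cascade}
\dot v_0=-v_0+u,\qquad\dot y_j=p_j,\qquad\dot p_j=-a_jp_j-(1+a_j)y_j+v_{j-1},\qquad v_j\coloneqq v_{j-1}-2a_jy_j .
\end{equation}
Its state is $x=(v_0,y_1,p_1,\dots,y_{n^2},p_{n^2})$. This defines $\sA$ and $\sfb$. The matrix $\sA$ is block triangular with Hurwitz diagonal blocks, and $|\sfb|=1$. The transfer function from $u$ to $v_{n^2}$ is $\psi(s)/(s+1)$. Take $|x|_\sQ^2=|x|^2+M^2v_{n^2}^2$.

\begin{lemma}\label{lem:cascade}
There is $C_0\ge1$ such that, for all large $n$ and a suitable $M$, \eqref{eq:stat} holds with $\kappa=e^{C_0n}$, and $\ph(\theta_*)\ge n^2$.
\end{lemma}

\begin{proof}
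\emph{Step 1: the modulus of $\psi$.}
For real $\omega$, put $\xi=1-\omega^2$. Then
\begin{equation}\label{eq:qlower}
|q_j^\pm(\ii\omega)|^2=(\xi\pm a_j)^2+a_j^2\omega^2\ge(\xi^2+a_j^2)/10 .
\end{equation}
Indeed, if $|\xi|\ge2a_j$, the first term is at least $\xi^2/4$. Otherwise $\omega^2\ge1/2$, and the second term is at least $a_j^2/2$. The two squared moduli differ by $4a_j|\xi|$, so
\[
\big|\log|\psi_j(\ii\omega)|\big|\le20\min(a_j/|\xi|,\,|\xi|/a_j).
\]
Summing two geometric series shows that every subproduct of the $\psi_j(\ii\omega)$ has modulus in $[e^{-80n},e^{80n}]$. Since $\sum_ja_j\le n/4$, we also have $\big|\log|\psi(\ii\omega)|\big|\le5$ for $|\omega|\ge n$.

\emph{Step 2: the size of the system.}
Let $(\ii\omega-\sA)x=z$, where $z=(z_0,z_1,z_1',\dots)$ and $|z|=1$. Then $v_0=z_0/(1+\ii\omega)$ and, with all functions evaluated at $\ii\omega$,
\begin{gather*}
q_j^+y_j=v_{j-1}+z_j'+(\ii\omega+a_j)z_j,\qquad q_j^+p_j=\ii\omega(v_{j-1}+z_j')-(1+a_j)z_j,\\
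v_j=\psi_jv_{j-1}-2a_j\big(z_j'+(\ii\omega+a_j)z_j\big)/q_j^+ .
\end{gather*}
By \eqref{eq:qlower}, $|q_j^+|\ge ce^{-n}(1+\omega^2)$. Solve the recursion for $v_j$ using the bound on subproducts, and substitute into the first two equations. This gives a constant $C_1>0$ with
\[
\|(\ii\omega-\sA)^{-1}\|_2\le e^{C_1n}(1+\omega^2)^{-1/2}.
\]
Choose $M=e^{(C_1+81)n}$. Plancherel's theorem gives $\|\sP_0\|_2\le\|\sQ\|_2e^{2C_1n}\le e^{C_0n}$ for a suitable $C_0$.

\emph{Step 3: comparison with an explicit function.}
Let $\zeta(s)=\psi(s)(s+M)/(s+1)\in\mathcal R$. On the imaginary axis, Kalman's identity and the definition of $\zeta$ give
\begin{align*}
(1+\omega^2)|\theta_*|^2&=\omega^2+M^2|\psi|^2+1+(1+\omega^2)|\hat x|^2,\\
(1+\omega^2)|\zeta|^2&=|\psi|^2\omega^2+M^2|\psi|^2 .
\end{align*}
Since $M|\psi|\ge e^{(C_1+1)n}$, each of the last two terms in the first line is at most $M^2|\psi|^2$. If $|\omega|\le n$, both lines are therefore comparable to $M^2|\psi|^2$. If $|\omega|\ge n$, both are comparable to $\omega^2+M^2$ by Step 1. Hence $\big|\log|\theta_*/\zeta|\big|\le C$ on the axis, and on the half-plane by the maximum principle. By \eqref{eq:cara}, $\ph(\theta_*/\zeta)=O(n)$.

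\emph{Step 4: the phase.}
For $\sigma\ge0$, the number $q_j^\pm(\sigma+\ii)=\sigma^2+a_j\sigma\pm a_j+\ii(2\sigma+a_j)$ has an argument in $(0,\pi)$ that tends to $0$ as $\sigma\to\infty$. So $\arg\psi_j(\sigma+\ii)$ is the difference of these two arguments. At $\sigma=e^{-2n}$ we have $q_j^\pm/a_j=\pm1+\ii+o(1)$, whence $\arg\psi_j=\pi/2+o(1)$. At $\sigma=n$ we have $\arg\psi_j=o(1)$. Both estimates are uniform in $j$. The factor $(s+M)/(s+1)$ changes $\ph$ by at most $\pi$. Therefore $\ph(\theta_*)=(\pi/2+o(1))n^2$.
\end{proof}

\begin{proposition}\label{prop:stationary}
There is $c_0\in(0,1]$ such that, for all large $n$, the system of Lemma \ref{lem:cascade} has the following property. If $h_0,\dots,h_{\ell-1}\in[0,1]$ and
\begin{equation}\label{eq:budgetn}
\ell\,\Big(n+\sum_{j<\ell}h_j\Big)\le c_0n^4,
\end{equation}
then $\sJ_\ell(s)\ge\frac12e^{n/12}\sJ_*(s)$ for some $s\in\Sigma$. In particular, $\sP_\ell\not\preccurlyeq e^{n/13}\sP^*$.
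\end{proposition}

\begin{proof}
For small $c_0$, Lemma \ref{lem:speed} gives $|\arg\theta_\ell|\le n^2/4$. Hence $\ph(\theta_*/\theta_\ell)\ge n^2/2$, and Lemma \ref{lem:deficit} gives the first claim. The second follows from the definition of $\sJ$.
\end{proof}

This system has constant coefficients and dimension $2n^2+1$.

\subsubsection{Passage to a finite horizon}

We need a form of Proposition \ref{prop:stationary} that depends only on the Hessian. For a positive invertible operator $\cH$ and a time $t$, define
\[
\varrho_t(\cH)\coloneqq\sup\frac{\langle g,\cH g\rangle}{\langle g+g',\cH(g+g')\rangle},
\]
where $g\ne0$ vanishes after $t$ and $g'$ vanishes before $t$. This quantity is lower semicontinuous in $\cH$. It is at most the condition number of $\cH$, because $\|g+g'\|\ge\|g\|$.

For $\cH=\cH_K$, the numerator is the cost of using $K$ after time $t$, and $g'$ ranges over all continuations. Hence
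\begin{equation}\label{eq:rho}
\varrho_t(\cH_K)=\sup_{u\ne0}\frac{\mathcal C(u)+x_t^*P^K_tx_t}{\mathcal C(u)+x_t^*P^*_tx_t},
\end{equation}
where $u$ is a control up to time $t$, $x$ is its state started from zero, and $\mathcal C(u)$ is its running cost. Allowing complex $u$ does not change the supremum, since both forms are real and symmetric.

\begin{lemma}\label{lem:finite}
Let $S=\kappa^5$. Consider the system of Lemma \ref{lem:cascade} on $[-S,S]$, with terminal cost matrix $\sP_0$ and $K^{(0)}=0$. For all large $n$, \eqref{eq:budgetn} implies $\varrho_0(\cH_\ell)>e^{n/13}$.
\end{lemma}

\begin{proof}
Write $P^{(j)}=P^{K^{(j)}}$. Here $P^{(0)}\equiv\sP_0$. By Lemma \ref{lem:recursion}(d) and \eqref{eq:update}, $P^{(j)}_t\preccurlyeq\sP_0$ and $|K^{(j)}_t|\le\kappa$.

\emph{Step 1: the iterates are nearly stationary at time $0$.}
Put $\nu=1/(2\kappa)$. Along a trajectory of $K^{(j)}$ we have $\frac d{dr}(e^{\nu r}x^\top P^{(j)}x)\le-\frac12e^{\nu r}|x|^2$. Hence
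\begin{equation}\label{eq:decay}
\frac12\int_t^Se^{\nu(r-t)}|x_r|^2\,dr+e^{\nu(S-t)}x_S^\top\sP_0x_S\le\kappa|x_t|^2 .
\end{equation}
Integrate \eqref{eq:square} along this trajectory with reference gain $\sK_j$. With $g=(K^{(j)}-\sK_j)x$, we get
\[
x_t^\top(P^{(j)}_t-\sP_j)x_t=\int_t^Sg\,(g+2\sE_{\sK_j}x)\,dr+x_S^\top(\sP_0-\sP_j)x_S ,
\]
and $|g+2\sE_{\sK_j}x|\le6\kappa|x|$. Suppose that $|K^{(j)}_t-\sK_j|\le(13\kappa^2)^je^{-\nu(S-t)}$ for all $t$, as is true for $j=0$. Then \eqref{eq:decay} gives
\[
\|P^{(j)}_t-\sP_j\|_2\le(13\kappa^2)^{j+1}e^{-\nu(S-t)} .
\]
The update then yields the assumed bound for $j+1$. Since $\ell\le n^3$ and $\nu S=\kappa^4/2$, we conclude that $\|P^{(\ell)}_0-\sP_\ell\|_2\le\kappa^{-3}$ for large $n$.

\emph{Step 2: the optimal cost at time $0$.}
Under $\sK^*$ we have $\int_0^S|x_r|^2dr\le\kappa|x_0|^2$, so $|x_r|^2\le\kappa|x_0|^2/S$ at some $r\in[0,S]$. Use $\sK^*$ until $r$ and the zero control afterwards. This shows that $P^*_0\preccurlyeq\sP^*+\kappa^{-3}I$.

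\emph{Step 3: a test control.}
Take $s=\sigma+\ii$ from Proposition \ref{prop:stationary}, and $u_t=e^{st}$ on $[-S,0]$. Its state is $e^{st}\hat x(s)-z_t$, where $z_t=e^{-sS}e^{\sA(t+S)}\hat x(s)$. For $0\preccurlyeq P\preccurlyeq\sP_0$, consider the seminorm
\[
\|(u,x)\|_P^2=\int_{-S}^0(|u|^2+x^*\sQ x)\,dt+x_0^*Px_0 .
\]
We have $\|(0,z)\|_P^2\le z_{-S}^*\sP_0z_{-S}\le4\kappa^3e^{-2\sigma S}$ and
\[
\|(u,u\hat x(s))\|_P^2=\frac{1-e^{-2\sigma S}}{2\sigma}(1+\hat x^*\sQ\hat x)+\hat x^*P\hat x .
\]
Now $\sigma S\ge e^{3n}$, $\kappa^{-3}|\hat x|^2\le4e^{-n}$, and $\sJ_\ell/(2\sigma)\ge\sJ_*/(2\sigma)\ge1/(2n)$. By Steps 1 and 2 and the triangle inequality, the numerator in \eqref{eq:rho} is at least $(1-o(1))\sJ_\ell(s)/(2\sigma)$. The denominator is at most $(1+o(1))\sJ_*(s)/(2\sigma)$. These estimates are uniform over the schedules, so the claim follows.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}

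\begin{proof}
In Lemma \ref{lem:finite}, the operator $\cH_0-\id$ is positive semidefinite. By Lemma \ref{lem:recursion}(b), it has the continuous kernel $\sfb^\top\sP_0e^{\sA|t-t'|}\sfb$. Map $[-S,S]$ increasingly and affinely onto $[0,1]$. The induced unitary map commutes with $\mathcal T$ and sends time $0$ to time $1/2$. It turns this kernel into a continuous positive semidefinite kernel $\mathsf k$ on $[0,1]^2$ with $\mathsf k(t,t)\le2\kappa^6$.

By Mercer's theorem, $\mathsf k$ is an $L^2$ limit of kernels $f(t)^\top f(t')$, where $f:[0,1]\to\mathbb R^d$ is continuous, $d$ is finite and $|f|^2\le2\kappa^6$. Multiplying by continuous cutoffs, we may assume that $f(1)=0$.

With $R=1$, the recursion \eqref{eq:recursion} is jointly continuous in $h$ and in $\cH-\id$ for the Hilbert--Schmidt norm. Only finitely many $\ell$ satisfy \eqref{eq:budgetn}, and for each of them the admissible schedules form a compact set. Since $\varrho_{1/2}$ is lower semicontinuous, one such $f$ works for all of them: the recursion started from the identity plus the kernel $f(t)^\top f(t')$ satisfies
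\begin{equation}\label{eq:rhofinal}
\varrho_{1/2}(\cH_\ell)>e^{n/13}\quad\text{whenever \eqref{eq:budgetn} holds.}
\end{equation}

Given a large $T$, take $n=\lfloor T/(7C_0)\rfloor$, extend $f$ by zero to $[0,T]$, and define the game by
\[
A=\bar Q=I_d,\qquad B(t)=e^{t-T}f(t),\qquad Q=0,\qquad R=1,\qquad K^{(0)}=0 .
\]
Then $|B|\le\sqrt2\,\kappa^3e^{1-T}\le e^{-T/2}$, so the game lies in $\mathfrak G_T$. A control $u$ leads from zero to $x_T=\int_0^1fu\,dt$. Hence the initial Hessian of the game is the identity plus the kernel $f(t)^\top f(t')$. By \eqref{eq:recursion}, its later Hessians are those in \eqref{eq:rhofinal}, extended by the identity on $L^2([1,T])$.

For small $c$, \eqref{eq:budget} implies \eqref{eq:budgetn}. Thus $L_\ell/m_\ell>e^{n/13}$, and \eqref{eq:rho} gives $P^{K^{(\ell)}}_{1/2}\not\preccurlyeq e^{n/13}P^*_{1/2}$.

It remains to bound the slope error. By Lemma \ref{lem:recursion}, $\cH_\ell^{-1}=\cS\cS^*$ with $\cS=\id+(K^*-K^{(\ell)})\Gamma_{K^*}$. Both slopes vanish on $[1,T]$. Let $x=\Gamma_{K^*}g$ and $u=K^*x+g$. Then $\|u\|^2\le\langle g,\cH_{K^*}g\rangle=\|g\|^2$, so $|x_t|\le e^{1-T/2}\|g\|$ for $t\le1$. Therefore
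\[
\|\cS-\id\|_\op\le e^{1-T/2}\|K^{(\ell)}-K^*\|_{L^2}.
\]
If the left-hand side were at most $1/2$, we would have $L_\ell/m_\ell\le9$. Hence $\|K^{(\ell)}-K^*\|_{L^2}\ge e^{T/2}/(2e)$. Decreasing $c$ completes the proof.
\end{proof}

\subsection{Analysis of the upper bound}\label{sec:upper}

Fix a game in $\mathfrak G_T$ and $h=2\eta\in(0,1]$. Constants now depend only on $\lambda$. Write $V_\ell=V_{K^{(\ell)}}$, $Y_\ell=\cH_\ell^{-1}$ and $\cS_\ell=\id+hV_\ell$. Lemma \ref{lem:recursion}(b) gives
\begin{equation}\label{eq:SS}
\cS_\ell^*\cS_\ell=1-hR+h\cH_\ell+h^2V_\ell^*V_\ell .
\end{equation}
By \eqref{eq:recursion}, $Y_{\ell+1}=\cS_\ell Y_\ell\cS_\ell^*$. This is unitarily equivalent to $Y_\ell^{1/2}\cS_\ell^*\cS_\ell Y_\ell^{1/2}$. Writing $\simeq$ for unitary equivalence, we obtain
\begin{equation}\label{eq:Y}
Y_{\ell+1}\simeq Y_\ell^{1/2}\big(1-hR+h^2V_\ell^*V_\ell\big)Y_\ell^{1/2}+h .
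\end{equation}

\subsubsection{A priori bounds and a spectral potential}

\begin{lemma}\label{lem:apriori}
For all $\ell$, we have $P^*\preccurlyeq P^{K^{(\ell)}}\preccurlyeq2e^{4T}$ and $\|K^{(\ell)}\|_2\le2e^{4T}/\lambda$ at all times, and $e^{-CT}\preccurlyeq\cH_\ell\preccurlyeq e^{CT}$. If $\ell\ge1/h$, then $\|\cH_\ell-R\|_\op\le2$.
\end{lemma}

\begin{proof}
Since $\|A+BK^{(0)}\|_2\le2$, we have $P^{K^{(0)}}\preccurlyeq2e^{4T}$. Lemma \ref{lem:recursion}(c,d) gives the first claim. The second follows from $\|K^{(\ell+1)}\|_2\le(1-h\lambda)\|K^{(\ell)}\|_2+2he^{4T}$.

The map from a control $u$ to its state $x$, started from zero, has $L^2$ norm at most $e^T$. So $g=u-K^{(\ell)}x$ satisfies $\|g\|\le3\lambda^{-1}e^{5T}\|u\|$, and
\[
\langle g,\cH_\ell g\rangle\ge\lambda\|u\|^2\ge\tfrac19\lambda^3e^{-10T}\|g\|^2 .
\]
Finally, let $y_\ell=1/\|\cH_\ell\|_\op$. Lemma \ref{lem:recursion}(b) gives $y_0\ge e^{-CT}$, and \eqref{eq:Y} gives $y_{\ell+1}\ge(1-h)y_\ell+h$. Hence $y_\ell\ge\min(y_0,1)$ for all $\ell$. For $\ell\ge1/h$ we get $y_\ell\ge1-(1-h)^\ell\ge1/2$, so $0\preccurlyeq\cH_\ell\preccurlyeq2$.
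\end{proof}

Define
\[
\Psi_\ell\coloneqq\int_0^T\tr\big(R^{-1}B^\top(P^{K^{(\ell)}}-P^*)B\big)\,dt,\qquad\Delta_\ell\coloneqq\|\cH_\ell-R\|_\HS^2 .
\]
For a bounded operator $Y\succcurlyeq0$, let $s_1(Y)\ge s_2(Y)\ge\cdots$ be its max--min values, and put
\[
F_a(Y)\coloneqq\sum_i\log_+\frac{s_i(Y)}a=\sup_{N\ge0}\ \sum_{i\le N}\log\frac{s_i(Y)}a,\qquad a>0 .
\]

\begin{lemma}\label{lem:potential}
Let $\phi(\nu)=\nu-1-\log\nu$.
\begin{enumerate}[(a)]
\item $\Psi_\ell=\sum_i\phi(\nu_i)$, where $\nu_i$ are the eigenvalues of $R^{-1/2}\cH_\ell R^{-1/2}$.
\item $h\Delta_{\ell+1}\le16(\Psi_\ell-\Psi_{\ell+1})$.
\item With $\gamma=\lambda^3h/48$, we have $(1+\gamma)\Psi_{\ell+1}\le\Psi_\ell+\gamma F_{3/\lambda}(Y_{\ell+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $K=K^{(\ell)}$ and $\mathcal N=R^{1/2}(K-K^*)\Gamma_KR^{-1/2}$. Lemma \ref{lem:recursion}(c), applied to the columns of $BR^{-1/2}$, gives $\Psi_\ell=\|\mathcal N\|_\HS^2$. By parts (a) and (b) of that lemma, $R^{-1/2}\cH_\ell R^{-1/2}=(\id+\mathcal N^*)(\id+\mathcal N)$.

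For a Hilbert--Schmidt operator $X$ with eigenvalues $z_i$, let $\det_2(\id+X)=\prod_i(1+z_i)e^{-z_i}$. This determinant satisfies \cite[Chapter 9]{Simon}
\[
\det\nolimits_2\big((\id+X)(\id+X')\big)=\det\nolimits_2(\id+X)\det\nolimits_2(\id+X')\,e^{-\tr(XX')}.
\]
Neither $\mathcal N$ nor $\mathcal N^*$ has a nonzero eigenvalue. Hence $\prod_i\nu_ie^{1-\nu_i}=e^{-\Psi_\ell}$.

(b) Let $\mathcal U=V_\ell\cS_\ell^{-1}=E_{K^{(\ell)}}\Gamma_{K^{(\ell+1)}}$. Lemma \ref{lem:recursion}(d) and $R^{-1}\succcurlyeq1$ give $\Psi_\ell-\Psi_{\ell+1}\ge h\|\mathcal U\|^2_\HS$. By \eqref{eq:SS}, $\cS_\ell^*\cS_\ell\succcurlyeq h^2V_\ell^*V_\ell$, so $\|h\mathcal U\|_\op\le1$. Substituting $\cS_\ell^{-1}=\id-h\mathcal U$ in \eqref{eq:recursion} gives
\[
\cH_{\ell+1}-R=(1-hR)\mathcal U+\mathcal U^*(1-hR)-h\,\mathcal U^*(2-hR)\mathcal U .
\]
Thus $\|\cH_{\ell+1}-R\|_\HS\le4\|\mathcal U\|_\HS$.

(c) Put $\nu_0=\lambda/3$. We have $\phi(\nu)\le(\nu-1)^2/\nu$ for all $\nu>0$, and $\phi(\nu)\le\phi(\nu_0)+\log(\nu_0/\nu)$ for $\nu<\nu_0$. Therefore
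\[
\phi(\nu)\le(\nu-1)^2/\nu_0+\log_+(\nu_0/\nu).
\]
Sum this over the eigenvalues at step $\ell+1$, and use $s_i(R^{1/2}YR^{1/2})\le s_i(Y)$. We get $\Psi_{\ell+1}\le3\lambda^{-3}\Delta_{\ell+1}+F_{3/\lambda}(Y_{\ell+1})$. Now apply (b).
\end{proof}

\subsubsection{Control of the second-order term}

We use the following case of Matsaev's theorem \cite[Chapter III]{GK}: for a Volterra operator $V$ and $r\in\{1,2,4,8,\dots\}$,
\begin{equation}\label{eq:matsaev}
\|V\|_{S_{2r}}\le r\,\|V+V^*\|_{S_{2r}} .
\end{equation}
We recall the classical argument to fix the constant. Let $b_p$ be the best constant in $\|\re V\|_{S_p}\le b_p\|\im V\|_{S_p}$ over complex Volterra operators. Replacing $V$ by $\ii V$ exchanges the two parts. Since $\tr V^2=0$, we have $b_2=1$. Apply the inequality to $V^2$. With $x=\|\re V\|_{S_{2p}}$ and $y=\|\im V\|_{S_{2p}}$, H\"older's inequality gives $x^2\le y^2+2b_pxy$. Thus $b_{2p}\le2b_p+1$, and $b_p\le p-1$ for $p=2,4,8,\dots$. This gives \eqref{eq:matsaev}.

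\begin{lemma}\label{lem:tail}
Let $\rho=1-h\lambda/2$ and $\delta=32\exp\big(1-\sqrt{\lambda/(128h)}\big)$. For $j\ge1/h$ and $a>0$,
\[
F_{\rho a+h}(Y_{j+1})\le F_a(Y_j)+\delta(\Psi_{j-1}-\Psi_j).
\]
\end{lemma}

\begin{proof}
Let $\Xi$ be the positive part of $h^2V_j^*V_j-h\lambda/2$. Then $1-hR+h^2V_j^*V_j\preccurlyeq\rho+\Xi$. Since $\log_+\frac{z+h}{\rho a+h}\le\log_+\frac z{\rho a}$ for $z\ge0$, \eqref{eq:Y} gives
\[
F_{\rho a+h}(Y_{j+1})\le F_a\big(Y_j^{1/2}(1+\Xi/\rho)Y_j^{1/2}\big).
\]
For bounded $X,Y\succcurlyeq0$, Horn's inequality states that $\prod_{i\le N}s_i(Y^{1/2}XY^{1/2})\le\prod_{i\le N}s_i(X)s_i(Y)$. As $\rho\ge1/2$, the right-hand side of the last display is at most $F_a(Y_j)+2\tr\Xi$.

Next, $(z-b)_+\le z(z/b)^{r-1}$ for $z\ge0$, $b>0$ and $r\ge1$. Lemma \ref{lem:apriori} gives $\|\cH_j-R\|_{S_{2r}}^{2r}\le4^{r-1}\Delta_j$. Hence, by \eqref{eq:matsaev},
\[
\tr\Xi\le h^2\Big(\frac{2h}\lambda\Big)^{r-1}\|V_j\|_{S_{2r}}^{2r}\le\frac\lambda8\Big(\frac{8hr^2}\lambda\Big)^rh\Delta_j .
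\]
If $h\le\lambda/32$, take the largest power of two $r$ with $8hr^2/\lambda\le1/4$. Then $r\ge\sqrt{\lambda/(128h)}$ and $\tr\Xi\le e^{-r}h\Delta_j$. If $h>\lambda/32$, take $r=1$, which gives $\tr\Xi\le h\Delta_j$. In both cases $\tr\Xi\le(\delta/32)h\Delta_j$, and Lemma \ref{lem:potential}(b) finishes the proof.
\end{proof}

\begin{proposition}\label{prop:epoch}
There is an integer $M\le CT/h$ such that, for all $\ell\ge1/h$,
\[
\Psi_{\ell+M}\le\exp\big(-c\min(T,h^{-1/2})\big)\,\Psi_\ell .
\]
\end{proposition}

\begin{proof}
By Lemma \ref{lem:apriori}, $Y_j\preccurlyeq e^\Lambda$ for all $j$, with $\Lambda=CT$. Put
\[
M_1=\lceil2\Lambda/(h\lambda)\rceil,\qquad M_2=\lceil2T/\gamma\rceil,\qquad M=M_1+M_2 .
\]
For $j\ge\ell+1$, consider the thresholds $a^{(j)}=2/\lambda+\rho^{j-\ell-1}e^\Lambda$. They satisfy $a^{(j+1)}=\rho a^{(j)}+h$ and $F_{a^{(\ell+1)}}(Y_{\ell+1})=0$. Moreover, $a^{(j)}\le3/\lambda$ for $j>\ell+M_1$. Sum Lemma \ref{lem:tail} and use that $\Psi_j$ is nonincreasing. This gives
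\[
F_{3/\lambda}(Y_j)\le\bar F\coloneqq\delta(\Psi_\ell-\Psi_{\ell+M}),\qquad\ell+M_1<j\le\ell+M .
\]
For these $j$, Lemma \ref{lem:potential}(c) gives $(1+\gamma)(\Psi_j-\bar F)\le\Psi_{j-1}-\bar F$. Hence $\Psi_{\ell+M}-\bar F\le e^{-T}\Psi_\ell$, that is,
\[
\Psi_{\ell+M}\le\frac{\delta+e^{-T}}{1+\delta}\,\Psi_\ell .
\]
Since $\delta\le32e$ and $T\ge1$, this factor is at most an absolute constant smaller than $1$. It is also at most $(32e+1)\exp\big(-\min(T,\sqrt{\lambda/(128h)})\big)$. Together these two bounds give the claim.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Part (a) is contained in Lemma \ref{lem:apriori}.

Since $k\le e^T$, we have $\Psi_0\le2kTe^{4T}/\lambda\le e^{CT}$. Starting at $\lceil1/h\rceil$, apply Proposition \ref{prop:epoch} at most $C(1+T\sqrt h)$ times. We obtain $\Psi_\ell\le1/16$ for all $\ell\ge\ell_0$, where
\[
\ell_0\le C\big(T/h+T^2/\sqrt h\big).
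\]
Both $\phi(1/2)$ and $\phi(3/2)$ exceed $1/16$. So Lemma \ref{lem:potential}(a) gives $R\preccurlyeq2\cH_\ell\preccurlyeq3R$ for $\ell\ge\ell_0$. This proves (b).

For $\ell\ge\ell_0$ we now have $F_{3/\lambda}(Y_\ell)=0$. By Lemma \ref{lem:potential}(c), $\Psi_\ell\le q^{2(\ell-\ell_0)}/16$, where $q=(1+\gamma)^{-1/2}\ge1-h\lambda/2$. The update can be written as
\begin{equation}\label{eq:error}
K^{(\ell+1)}-K^*=(1-hR)(K^{(\ell)}-K^*)-hB^\top(P^{K^{(\ell)}}-P^*),
\end{equation}
and $\|B^\top(P^{K^{(\ell)}}-P^*)\|_{L^2}^2\le2e^{4T}\Psi_\ell$. Thus $\epsilon_\ell=\|K^{(\ell)}-K^*\|_{L^2}$ satisfies
\[
\epsilon_{\ell+1}\le(1-h\lambda)\epsilon_\ell+he^{2T}q^{\ell-\ell_0},\qquad\ell\ge\ell_0 .
\]
By induction, $\epsilon_\ell\le\max(\epsilon_{\ell_0},2e^{2T}/\lambda)\,q^{\ell-\ell_0}$. The maximum is at most $e^{CT}$, by Lemma \ref{lem:apriori} and $k\le e^T$. Since $q\le e^{-ch}$, part (c) follows.
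\end{proof}

\subsection{Proof of Theorem \ref{thm:law}}\label{sec:law}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper}. For large $T$, Theorem \ref{thm:lower} gives
\begin{equation}\label{eq:minbound}
\min(N_K,N_G)\ge c\min\big(T^3,\,T^2/\sqrt\eta\big).
\end{equation}
Two small games supply the remaining terms. In both we use $1-h\lambda\ge(1-\lambda)^h$ for $h\in[0,1]$.

For $N_K$, take $d=2$, $k=1$, $A=\operatorname{diag}(0,1)$, $B=(1,0)^\top$, $Q=0$, $R=\lambda$, and terminal cost $\frac\lambda2(x_1+x_2)^2$. The variable $x_1+e^{T-t}x_2$ has derivative $u$, so
\[
K^*_t=-\frac{(1,\ e^{T-t})}{2+T-t}.
\]
Let $K^{(0)}_t=-(1,0)/(2+T-t)$. If the first entry of $K-K^*$ vanishes, Lemma \ref{lem:recursion}(c) gives $B^\top(P^K-P^*)B=0$, and hence $B^\top(P^K-P^*)=0$. By \eqref{eq:error} and induction,
\[
\|K^{(\ell)}-K^*\|_{L^2}=(1-h\lambda)^\ell\|K^{(0)}-K^*\|_{L^2}\ge(1-\lambda)^{h\ell}\,\frac{e^{T-1}}{T+2}.
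\]
Therefore $N_K\ge c(T+\log(1/\varepsilon))/\eta$.

For $N_G$, take $d=k=1$, $A=1/2$, $B=1$, $Q=\bar Q=0$, $R=\lambda$ and $K^{(0)}=-1$. The control $u=\mathbf 1_{[0,1]}$ has cost $\lambda$, while $g=u+x$ satisfies $\|g\|^2\ge e^{T-2}$. Hence $\|Y_0\|_\op\ge e^{T-2}/\lambda$. By \eqref{eq:Y}, $\|Y_\ell\|_\op\ge(1-h\lambda)^\ell\|Y_0\|_\op$. Also $\|\cH_\ell\|_\op\ge\lambda$, because $\cH_\ell-\lambda$ is compact. Thus $L_\ell/m_\ell\ge(1-\lambda)^{h\ell}e^{T-2}$, and $N_G\ge cT/\eta$.

If $\eta\ge T^{-2}$, the minimum on the right of \eqref{eq:minbound} is $T^2/\sqrt\eta$. If $\eta<T^{-2}$, then $T/\eta\ge T^2/\sqrt\eta$. In both cases the lower bounds combine to give the stated orders.
\end{proof}

\end{document}
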